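# A Short Proof of Convergence for Discrete Simultaneous Perturbation Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract— Wang and Spall's convergence theorem states that discrete simultaneous perturbation stochastic approximation (DSPSA) converges almost surely to the unique minimizer of a bounded loss on the integer lattice. It assumes standard gains, conditionally unbiased noise differences, bounded noise variance, an inner product condition, and bounded iterates. We give a short proof from first principles, in which one telescoping sum bounds the probability that the iterates ever leave a deterministic shrinking ball. The proof uses no martingale convergence theorem and no subsequences, and it does not need the iterates to be assumed bounded.**

**Keywords— Stochastic approximation; SPSA; discrete optimization; almost sure convergence; first exit.**

## I. Introduction

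Many design and allocation problems require the minimization of a function of integer variables that can be observed only with noise. Wang and Spall [14] adapted the simultaneous perturbation method [10] to such problems. Their middle point algorithm, DSPSA, keeps a real-valued iterate and measures the loss at two opposite vertices of a unit hypercube containing it. Their main theorem gives almost sure (a.s.) convergence for a bounded loss, under conditions recalled in Section III.

Several arguments are available for results of this type. The one in [14] uses forward and reverse martingale convergence, and Wang [13] later treats more general perturbations and mean squared error bounds. The shortest route known to us is that of Gladyshev [3] and Robbins and Siegmund [9], which rests on supermartingale convergence; see [11] for a recent account. Derman and Sacks [2] combine convergence of a noise series with a deterministic lemma, as do Jiang and Xiao [4]. Neri, Pischke and Powell [7] avoid martingale convergence by first making the error small in mean at some late time and then applying Ville's inequality [12].

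Our aim is a proof with a single probabilistic estimate. On the lattice, the inner product condition forces the mean motion toward the minimizer to have a speed bounded away from zero on bounded sets. We divide the error by a radius that shrinks at this speed and apply the classical first-exit argument once. Convergence follows by letting the initial radius tend to infinity.

Section II explains the idea and states the algorithm. Section III contains the theorem, its proof, and two corollaries. Section IV compares the proof with earlier ones and credits its ingredients, and Section V concludes.

## II. Problem Formulation

### A. Motivation: One Dimension

Suppose that $L:\mathbb Z\to\mathbb R$ decreases strictly up to $\theta^*$ and increases strictly afterward. Within distance $R$ of $\theta^*$, its piecewise linear interpolant has finitely many slopes, so their absolute values are at least some $c>0$. Noise-free descent therefore approaches $\theta^*$ at speed at least $c$. An interval about $\theta^*$ whose radius shrinks from $R$ at speed $c$ never loses a trajectory that starts inside it.

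Noise can push the trajectory out. But if $R$ is large, the interval becomes narrow only after the gains have become small, so escape should be unlikely. Section III proves this in every dimension.

### B. The DSPSA Algorithm

Let $L:\mathbb Z^p\to\mathbb R$ be observed through $y=L+\varepsilon$. For $\theta\in\mathbb R^p$ put $\pi(\theta)=\lfloor\theta\rfloor+\frac12\mathbf 1_p$, where the floor is componentwise and $\mathbf 1_p$ is the vector of ones. The initial point $\hat\theta_0\in\mathbb R^p$ may be random. Iteration $k$ is as follows.

*Step 1:* Draw a fresh perturbation $\Delta_k\in\{-1,1\}^p$.

*Step 2:* Measure $y$ at the lattice points $\pi(\hat\theta_k)\pm\frac12\Delta_k$, with noise terms $\varepsilon_k^\pm$, and set

$$\hat g_k=\left[y\big(\pi(\hat\theta_k)+\tfrac12\Delta_k\big)-y\big(\pi(\hat\theta_k)-\tfrac12\Delta_k\big)\right]\Delta_k .$$

*Step 3:* Set $\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k$, where the gains $a_k$ are deterministic.

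The componentwise inverse $\Delta_k^{-1}$ written in [14] equals $\Delta_k$ here. By a *cube* we mean a closed unit hypercube with vertices in $\mathbb Z^p$. For the middle point $m$ of a cube, define

$$\bar g(m)=2^{-p}\sum_{\Delta\in\{-1,1\}^p}\left[L\big(m+\tfrac12\Delta\big)-L\big(m-\tfrac12\Delta\big)\right]\Delta .$$

## III. Convergence Properties

Let $\mathcal M_\theta$ be the set of middle points of the cubes containing $\theta$, so that $\pi(\theta)\in\mathcal M_\theta$. Let $\Im_k$ be the $\sigma$-field generated by $\hat\theta_0,\dots,\hat\theta_k$. Norms are Euclidean. We keep the labels of [14, Theorem 1] and omit its condition (iv), $\sup_k\|\hat\theta_k\|<\infty$ a.s., which is not needed.

**Theorem 1.** Let $L$ be bounded on $\mathbb Z^p$, with unique minimizer $\theta^*$. Suppose that

- (i) $a_k>0$, $\sum_k a_k=\infty$ and $\sum_k a_k^2<\infty$;
- (ii) the components of $\Delta_k$ equal $\pm1$ with probability $1/2$ each, independently of one another and of $\Im_k$;
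- (iii) $E[\varepsilon_k^+-\varepsilon_k^-\mid\Im_k,\Delta_k]=0$ a.s., and the variances of the $\varepsilon_k^\pm$ are uniformly bounded;
- (v) $\bar g(m)^T(\theta-\theta^*)>0$ for all $\theta\in\mathbb R^p\setminus\{\theta^*\}$ and all $m\in\mathcal M_\theta$.

Then $\hat\theta_k\to\theta^*$ a.s.

**Proof.** Write $x_k=\hat\theta_k-\theta^*$ and $s_k=\sum_{j<k}a_j$. Let $|L|\le B$ and $\operatorname{var}(\varepsilon_k^\pm)\le\sigma^2$. The difference $\varepsilon_k^+-\varepsilon_k^-$ has mean zero and hence second moment at most $4\sigma^2$. So (ii) and (iii) give

$$E[\hat g_k\mid\Im_k]=\bar g(\pi(\hat\theta_k)),\qquad E\|\hat g_k\|^2\le C:=8p(B^2+\sigma^2). \tag{1}$$

Fix $R>\delta>0$.

*(a) The speed.* There is a $c=c(R)\in(0,1]$ such that

$$\bar g(\pi(\theta))^T(\theta-\theta^*)\ge c\,\|\theta-\theta^*\|\qquad\text{whenever }\|\theta-\theta^*\|\le R. \tag{2}$$

Indeed, only finitely many cubes meet this ball. By (v), we can choose $c$ so that $\bar g(m)^T(v-\theta^*)\ge c\|v-\theta^*\|$ for every vertex $v$ of every such cube, $m$ being its middle point. The left side is affine in $v$ and the right side is convex, so the inequality holds on the whole cube.

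*(b) The shrinking ball.* Put

$$r_k=\max\{\delta,\,R-cs_k\},\qquad U_k=\|x_k\|^2/r_k^2 .$$

Since $r_{k+1}-r_k\ge-ca_k$, we have $r_{k+1}^2\ge r_k^2+2r_k(r_{k+1}-r_k)\ge r_k^2-2ca_kr_k$. On $\{U_k\le1\}$ we have $r_kU_k\le\|x_k\|\le R$, so (2) gives

$$\|x_k\|^2-2a_k\,\bar g(\pi(\hat\theta_k))^Tx_k\ \le\ (r_k^2-2ca_kr_k)\,U_k\ \le\ r_{k+1}^2U_k .$$

Expanding $\|x_{k+1}\|^2=\|x_k-a_k\hat g_k\|^2$ and using (1), we obtain

$$E[U_{k+1}\mid\Im_k]\le U_k+\frac{a_k^2}{r_{k+1}^2}\,E\big[\|\hat g_k\|^2\mid\Im_k\big]\qquad\text{on }\{U_k\le1\}. \tag{3}$$

All terms are integrable on this event, because $x_k$ is bounded there.

*(c) The first exit.* Let $A_k=\{U_0\le1,\dots,U_k\le1\}\in\Im_k$. Let $W_k$ equal $U_k$ on $A_k$ and $1$ elsewhere. On $A_k$ we have $W_{k+1}=\min\{1,U_{k+1}\}$, and off $A_k$ we have $W_{k+1}=W_k$. Thus $W_{k+1}-W_k\le 1_{A_k}(U_{k+1}-U_k)$, and (3) and (1) give

$$EW_{k+1}\le EW_k+Ca_k^2/r_{k+1}^2 .$$

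Summing over $k<n$, using $P(A_n^c)\le EW_n$, and letting $n\to\infty$, we get

$$P\{\|x_k\|>r_k\text{ for some }k\ge0\}\ \le\ E\min\Big\{1,\frac{\|x_0\|^2}{R^2}\Big\}+C\sum_{k=0}^\infty\frac{a_k^2}{r_{k+1}^2}. \tag{4}$$

*(d) The limit.* Since $s_k\to\infty$, we have $r_k=\delta$ for all large $k$. Hence the right side of (4) bounds $P\{\limsup_k\|x_k\|>\delta\}$, which does not depend on $R$. Let $R\to\infty$. Because $c\le1$, we have $r_{k+1}\ge R-s_{k+1}\to\infty$ for each fixed $k$, while $a_k^2/r_{k+1}^2\le a_k^2/\delta^2$ is summable. Both terms on the right of (4) therefore tend to zero by dominated convergence. So $\limsup_k\|x_k\|\le\delta$ a.s. Taking $\delta=1,\frac12,\frac13,\dots$ finishes the proof. Q.E.D.

*Comment 1:* No hypothesis has been strengthened. The independence of $\Delta_k$ from $\Im_k$ is part of the algorithm and is used in the same way in [14]. The variance bound is needed only unconditionally, the gains need not be monotone, and $\hat\theta_0$ need have no moments.

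*Comment 2:* Inequality (4) is also a finite-time guarantee. Take $\delta<1/2$. Outside an event whose probability is at most the right side of (4), the lattice point nearest to $\hat\theta_k$ is $\theta^*$ for every $k$ with $s_k\ge(R-\delta)/c$.

The same estimate has two further consequences. The first comes from letting the final radius decrease, and the second from revisiting (1).

**Corollary 1.** Assume the conditions of Theorem 1. Let $\delta_k>0$ be nonincreasing, with $\delta_k-\delta_{k+1}=o(a_k)$ and $\sum_k a_k^2/\delta_{k+1}^2<\infty$. Then a.s. $\|\hat\theta_k-\theta^*\|\le\delta_k$ for all large $k$. In particular, if $a_k=a/(k+1+A)^\alpha$ with $a>0$, $A\ge0$ and $1/2<\alpha\le1$, then $\|\hat\theta_k-\theta^*\|=O(k^{-\gamma})$ a.s. for every $0<\gamma<\alpha-1/2$.

**Proof.** Take $R>\delta_0$ and $c$ as in (2). Define $r_0=R$ and $r_{k+1}=\max\{\delta_{k+1},\,r_k-ca_k\}$. Parts (b) and (c) used only $r_0=R$, $0<r_k\le R$ and $r_{k+1}\ge r_k-ca_k$, so (4) still holds. For large $k$,

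$$0\le r_{k+1}-\delta_{k+1}\le\max\{0,\ r_k-\delta_k-ca_k/2\},$$

so $r_k=\delta_k$ eventually. Thus the right side of (4) bounds $P\{\|x_k\|>\delta_k\text{ infinitely often}\}$. Since $r_k\ge\max\{\delta_k,R-s_k\}$, it tends to zero as $R\to\infty$, as in (d).

For the last claim take $\delta_k=(k+1)^{-\gamma}$. Then $\delta_k-\delta_{k+1}=O(k^{-1-\gamma})=o(a_k)$, and $\sum_{k\ge1}k^{2\gamma-2\alpha}<\infty$. Q.E.D.

**Corollary 2.** Theorem 1 and Corollary 1 remain true if boundedness of $L$ is replaced by the following assumptions: $E\|\hat\theta_0\|^2<\infty$, and for some constant $K$,

$$\big|L\big(\pi(\theta)+\tfrac12\Delta\big)-L\big(\pi(\theta)-\tfrac12\Delta\big)\big|\le K(1+\|\theta-\theta^*\|)$$

for all $\theta\in\mathbb R^p$ and $\Delta\in\{-1,1\}^p$.

**Proof.** Boundedness of $L$ was used only for (1). Now $E\|\hat g_k\|^2\le C'(1+E\|x_k\|^2)$ for a constant $C'$. By induction every $x_k$ is square integrable, and the identity in (1) holds as before. Since $\bar g(\pi(\hat\theta_k))^Tx_k\ge0$ by (v),

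$$1+E\|x_{k+1}\|^2\le(1+C'a_k^2)(1+E\|x_k\|^2).$$

The product $\prod_k(1+C'a_k^2)$ is finite, so the bound in (1) holds with another constant. Q.E.D.

For example, Corollary 2 covers the unbounded loss $L(\theta)=\|\theta\|^2$ used in the experiments of [14]. There the loss difference at $m$ is $2m^T\Delta$, so $\bar g(m)=2m$ and $\bar g(m)^T\theta\ge\sum_i|\theta_i|$ for $m\in\mathcal M_\theta$.

## IV. Comparison with Earlier Proofs

The earlier methods first establish an intermediate asymptotic statement and then need a second argument to deduce convergence to $\theta^*$. The table lists these stages, with $h_k=\bar g(\pi(\hat\theta_k))^Tx_k$.

| Method | Main tool | Intermediate statement | Second argument |
|---|---|---|---|
| Wang–Spall [14] | Martingale and reverse martingale convergence | Increments and tails of the noise series vanish | Subsequence and contradiction, using (iv) |
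| Gladyshev, Robbins–Siegmund [3], [9], [11] | Supermartingale convergence | $\lVert x_k\rVert$ converges and $\sum a_kh_k<\infty$ | A positive limit is excluded by contradiction |
| Derman–Sacks [2], [4] | $L^2$ martingale convergence | A noise series converges | Lemma on deterministic recursions |
| Neri–Pischke–Powell [7] | Ville's inequality | The error is small in mean along a subsequence | A compensated supermartingale is restarted at a late index |
| Section III | One telescoping sum | Explicit bound (4) | None beyond $R\to\infty$ |

The Robbins–Siegmund route is the natural benchmark. It needs the moment facts (1), the expansion of $\|x_{k+1}\|^2$, and a lower bound on $h_k$ away from $\theta^*$, much as we do. It then invokes the almost supermartingale theorem, whose proof requires a compensation argument and the supermartingale convergence theorem. It ends with a pathwise argument to identify the limit. In Section III, the rescaling in (b) and the few lines of (c) and (d) replace all of that, and no result about martingales is quoted. The Robbins–Siegmund route also dispenses with (iv), so we claim no novelty for removing that condition.

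The ingredients of our proof have clear precedents. Part (c) is the first-exit argument behind the inequalities of Kolmogorov and Ville [12], applied to a Lyapunov function as in Kushner [5]. Maximal inequalities with deterministic weights go back to Hájek and Rényi and to Chow [1]. Liu and Yuan [6] weight the error by an increasing sequence and then apply [9]; for strongly convex problems this gives the exponent in Corollary 1. Pham, Rinaldo and Sarkar [8] construct time-uniform envelopes for contractive recursions with bounded or sub-Gaussian noise.

Among proofs that avoid martingale convergence, [7] is the closest that we know. The present proof adds the vertex argument for (2) and a radius that shrinks at the resulting speed from an arbitrarily large initial value. Together these let the first-exit estimate prove convergence by itself, with no separate proof that the iterates come near $\theta^*$. We have not seen this argument elsewhere.

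## V. Conclusion

The convergence theorem of Wang and Spall follows from the single inequality (4), which also gives a finite-time guarantee and, for power-law gains, an almost sure rate. The simplification relies on the linear lower bound (2), which the lattice supplies automatically. It is not a new proof of the general Robbins–Siegmund theorem. Whether a similar argument can treat losses that violate (v), such as the skewed quartic example in [14], is left for future work.
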